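# Viscosity and Hybrid Steepest Descent Methods without Strong Monotonicity for Definable Sectorial Mappings in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity and hybrid steepest descent methods when the viscosity mapping is only nonexpansive. In $\mathbb R^d$, we prove that their bounded iterates converge to a solution for every nonincreasing, vanishing, nonsummable parameter sequence, provided that the mappings are definable in an o-minimal structure and satisfy a sector condition. This condition holds for finite compositions and convex combinations of projections, proximal mappings, and contractions. No error bound or condition on the speed of the parameters is needed. Examples in dimensions two and three show that definability, the sector condition, and monotonicity of the parameters are each indispensable. We also prove that bounded proximal sequences and subgradient trajectories of a definable one-parameter family of convex functions on $\mathbb R^d$ have finite length whenever the parameter moves monotonically.

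## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T,V:C\to C$ be nonexpansive. We write $F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto $C$. The hierarchical fixed point problem is to find $x\in F(T)$ such that

$$\langle x-Vx,\,y-x\rangle\ge 0,\quad \forall y\in F(T). \tag{1.1}$$

Its solution set is denoted by $\Omega$.

*Special Examples*

(1) If $V$ is constant, then (1.1) is a best approximation problem.

(2) If $I-V$ is the gradient of a convex function, then (1.1) is the problem of minimizing that function over $F(T)$.

(3) If $T$ is a product of resolvents with a common fixed point, then (1.1) selects among the common solutions of several equilibrium problems.

The viscosity method of Moudafi [2] and the hybrid steepest descent method of Yamada [3] use, respectively,

$$T_\epsilon=\epsilon V+(1-\epsilon)T \qquad\text{and}\qquad T_\epsilon=\epsilon VT+(1-\epsilon)T. \tag{1.2}$$

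With relaxation parameters $\lambda_n\in[0,1]$, both take the form

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_{\epsilon_n}x_n. \tag{1.3}$$

Their classical convergence theorems require $I-V$ to be strongly monotone, so that the solution is unique.

Building on Marino and Xu [4], Chantarangsi, Jaiboon, and Kumam [1] combined the two methods in the scheme

$$\begin{aligned}
u_n&=T^{(\Theta_1,\varphi)}_{r_n}(x_n-r_n\Psi_1x_n),\\
v_n&=T^{(\Theta_2,\varphi)}_{s_n}(u_n-s_n\Psi_2u_n),\\
z_n&=P_C(Sv_n-\alpha_nBSv_n),\\
y_n&=\epsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)z_n,\\
x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n.
\end{aligned}\tag{1.4}$$

Here $p=T_r^{(\Theta,\varphi)}x$ is the point of $C$ satisfying

$$\langle x-p,y-p\rangle\le r\big(\Theta(p,y)+\varphi(y)-\varphi(p)\big),\quad\forall y\in C. \tag{1.5}$$

The fixed points of $T_r^{(\Theta,\varphi)}(I-r\Psi)$ form the solution set $\mathrm{GMEP}(\Theta,\varphi,\Psi)$ of a generalized mixed equilibrium problem. The analysis in [1] requires a common solution, five control conditions, and strong monotonicity of $A-\gamma f$.

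Moudafi and Maingé [5, 6] considered a merely nonexpansive $V$. Then $\Omega$ may be large, and the question is whether the iterates settle at one of its points. For this problem and its convex optimization counterparts, earlier results are of three main kinds.

First, in finite dimensions and under boundedness assumptions, $\operatorname{dist}(x_n,\Omega)\to0$; see Ogura and Yamada [7], Cabot [8], and Solodov [9]. This does not give convergence of $\{x_n\}$.

Second, convergence holds when the speed of the parameter is matched to the problem. Cabot [8], Attouch and Czarnecki [10], and Attouch, Cabot, and Czarnecki [11] use summability conditions involving the geometry of the lower level. When the lower objective is a squared distance, the usual condition is $\sum\epsilon_n^2<\infty$, which already excludes $\epsilon_n=n^{-1/2}$. In the opposite, slow regime, Attouch and Cominetti [12] follow a path of minimizers of strongly convex approximations. Error bounds also appear in recent work on rates for hierarchical variational inequalities [13].

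Third, such restrictions have been removed for particular penalty methods. Baillon and Cominetti [14] treated the exponential penalty in linear programming, and Cominetti and Courdurier [15] treated penalty schemes for a class of convex programs.

In this paper, we remove the restrictions on speed for a general class of problems in $\mathbb R^d$. The data are assumed *definable*, for instance semialgebraic, and the mappings are assumed *sectorial*. Both terms are explained in Section 2.

- Theorem 3.3 proves convergence of bounded iterations of any definable, uniformly sectorial family of mappings whose parameter moves monotonically. Theorem 3.4 and Corollary 3.6 apply it to (1.3) and (1.4).
- Theorem 3.5 and Corollary 3.7 prove finite length for bounded proximal sequences and subgradient trajectories of definable convex families, again with a monotone parameter.
- Examples 3.8–3.10 show that none of the three structural assumptions can be omitted. In particular, for arbitrary nonexpansive mappings the convergence question has a negative answer, even for polynomial mappings on a cylinder in $\mathbb R^3$.

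For a single function, finite length is known in the definable case (Kurdyka [16], extending Łojasiewicz) and in the convex case [17, 18]. For moving definable sets, it was proved by Daniilidis and Drusvyatskiy [19]. We are not aware of an earlier theorem for general time-dependent definable convex functions.

## 2. Preliminaries

From now on $H=\mathbb R^d$, and $d_H$ denotes the Hausdorff distance.

Fix an o-minimal structure on the real field; see [20]. A set is *definable* if it belongs to this structure. A mapping is definable if its graph is, and an extended-real-valued function is definable if its epigraph is. A family indexed by $t\in(0,1]$ is definable if it is jointly definable in $t$ and its other variables.

The semialgebraic sets form such a structure. A larger one contains the exponential, the logarithm, all real powers, and all restricted analytic functions.

**Lemma 2.1** (see [20]). *The following properties hold.*

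(o1) *A set described by a first-order formula in definable data is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.*

(o2) *A definable family of nonempty sets has a definable selection.*

(o3) *The domain of a definable real function of one variable splits into finitely many points and intervals on which the function is continuous and monotone. In a definable family, the number of pieces can be bounded uniformly.*

Consequently, if $y:(0,1]\to\mathbb R^d$ is bounded and definable, there is $M$ such that

$$\sum_n\|y(t_{n+1})-y(t_n)\|\le M\quad\text{for every monotone sequence }\{t_n\}. \tag{2.1}$$

One constant $M$ serves for a uniformly bounded definable family of curves.

For a proper lower semicontinuous convex function $g$, write $\operatorname{prox}_g=(I+\partial g)^{-1}$.

**Lemma 2.2** (see [21]). *A mapping $H\to H$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function. Moreover, $\operatorname{prox}_g=\nabla(g+\frac12\|\cdot\|^2)^*$.*

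We call a mapping $P$ *3-cyclic* if

$$\sum_{i=1}^3\langle x_i-Px_i,\,Px_{i+1}-Px_i\rangle\le0\quad\text{whenever }x_4=x_1. \tag{2.2}$$

Proximal mappings, including metric projections, are 3-cyclic. By (1.5), so is $T_r^{(\Theta,\varphi)}$ if

$$\Theta(x,y)+\Theta(y,z)+\Theta(z,x)\le0,\quad\forall x,y,z\in C. \tag{2.3}$$

For any mapping $T$, put $D_T(y,z)=\|y-z\|^2-\|Ty-Tz\|^2$.

**Definition 2.3.** Let $\sigma\ge1$. A mapping $T$ is *$\sigma$-sectorial* if, for all $x,y,z$ in its domain, the vector $a=(x-Tx)-(z-Tz)$ satisfies

$$2\langle a,y-x\rangle+\Big(1+\frac1\sigma\Big)\|a\|^2\le\sigma D_T(y,z). \tag{2.4}$$

It is *sectorial* if this holds for some $\sigma$.

This is a discrete variant of the angle-boundedness of Brézis and Browder [22], applied to $I-T$. Taking $y=z$ gives

$$\|a\|^2\le\sigma D_T(x,z). \tag{2.5}$$

Thus a sectorial mapping is averaged and nonexpansive, and $\sigma$ may always be increased.

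## 3. Main Results

We first prove two lemmata. The first shows how sectorial mappings arise.

**Lemma 3.1.**

(a) *If $P$ is 3-cyclic and $0\le\rho<2$, then $I-\rho(I-P)$ is sectorial with $\sigma=\max\{1,2/(2-\rho)^2\}$.*

(b) *A contraction with coefficient $k<1$ is sectorial with $\sigma=2/(1-k)^2$.*

(c) *Convex combinations of $\sigma$-sectorial mappings are $\sigma$-sectorial. A composition of two of them is $4\sigma^2$-sectorial.*

(d) *If $T$ is $\sigma$-sectorial and $1\le\rho\le1+1/(2\sigma)$, then $I-\rho(I-T)$ is $3\sigma$-sectorial.*

*Proof.* Let $a$ be as in Definition 2.3, and define $b$ in the same way with $y$ in place of $x$.

(a) Form $a,b$ with $P$, and put $p=Px-Pz$ and $q=Py-Pz$. From (2.2), $\langle a,q-p\rangle\le\langle b,q\rangle$ and $\langle b,q\rangle\ge0$. Since $y-x=q-p+b-a$,

$$\begin{aligned}
2\rho\langle a,y-x\rangle+\rho^2\|a\|^2
&\le2\rho\langle b,q\rangle+2\rho\langle a,b\rangle-\rho(2-\rho)\|a\|^2\\
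&\le2\rho\langle b,q\rangle+\frac{2\rho}{2-\rho}\|b\|^2-\frac{\rho(2-\rho)}2\|a\|^2.
\end{aligned}$$

For the relaxed mapping, $D(y,z)=2\rho\langle b,q\rangle+\rho(2-\rho)\|b\|^2$. Also $\rho^2/\sigma\le\rho(2-\rho)/2$, because $\rho(2-\rho)\le1$. This gives (2.4).

(b) Put $c=(1-k)/(1+k)$. Then $D_T(x,z)\ge(1-k^2)\|x-z\|^2\ge c\|a\|^2$, so

$$2\langle a,y-x\rangle+\|a\|^2=2\langle a,y-z\rangle-D_T(x,z)\le\frac2c\|y-z\|^2-\frac c2\|a\|^2.$$

Now use $\|y-z\|^2\le D_T(y,z)/(1-k^2)$ and $1/\sigma\le c/2$.

(c) The left side of (2.4) is convex in $T$, and the right side is concave in $T$. This proves the first assertion.

For $T=T_2T_1$, put $x_1=T_1x$, $y_1=T_1y$, and $z_1=T_1z$. Let $a_i,b_i$ be the vectors belonging to the two stages. Then $a=a_1+a_2$ and $y_1-x_1=y-x+a_1-b_1$. Hence

$$2\langle a,y-x\rangle+\|a\|^2
=\big[2\langle a_1,y-x\rangle+\|a_1\|^2\big]
+\big[2\langle a_2,y_1-x_1\rangle+\|a_2\|^2\big]+2\langle a_2,b_1\rangle.$$

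By (2.5), the last term is at most $\|a_2\|^2/(2\sigma)+2\sigma^2D_{T_1}(y,z)$. Since $D_T(y,z)=D_{T_1}(y,z)+D_{T_2}(y_1,z_1)$, the whole expression is at most $3\sigma^2D_T(y,z)-\|a\|^2/(4\sigma)$.

(d) By (2.5), the relaxed mapping satisfies

$$D(y,z)=\rho D_T(y,z)-\rho(\rho-1)\|b\|^2\ge\tfrac12\rho D_T(y,z).$$

Multiply (2.4) by $\rho$ and use $(1+1/\sigma)/\rho\ge1+1/(3\sigma)$. □

If $\Psi:H\to H$ is a $\xi$-inverse-strongly monotone gradient, then $I-\xi\Psi$ is proximal by Lemma 2.2. Thus part (a) covers $I-r\Psi$ for $0\le r<2\xi$. Likewise, $(I+V)/2$ is proximal whenever $V:H\to H$ is a nonexpansive gradient.

The second lemma, used for the length estimate, says that the entire collection of sublevel sets moves with bounded variation.

**Lemma 3.2.** *Let $\{g_t\}$ be a definable family of proper lower semicontinuous convex functions, and let $K$ be a closed ball. Let $\mathcal L_t$ consist of the sets*

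$$\{y\in K:g_t(y)\le g_t(x)\},\qquad x\in K.$$

*Let $\varrho(t,s)$ be the Hausdorff distance between the collections $\mathcal L_t$ and $\mathcal L_s$, computed from the metric $d_H$. There is $M$ such that $\sum_n\varrho(t_n,t_{n+1})\le M$ for every monotone sequence $\{t_n\}\subset(0,1]$.*

*Proof.* The function $\varrho$ is a definable pseudometric, bounded by $\operatorname{diam}K$. We first consider arithmetic progressions of step $h>0$. Selections referring to an index outside $(0,1]$ may be made in any definable way.

Let $L(t,h)$ be any definable family of nonempty compact subsets of $K$. Choose definably points $y_\pm(t,h)\in L(t,h)$ farthest from $L(t\pm h,h)$. Then

$$d_H(L(t,h),L(t+h,h))\le\sum_\pm\|y_\pm(t,h)-y_\pm(t+h,h)\|.$$

By the uniform form of (2.1), the sum of the left side along a progression of step $h$ is bounded independently of $h$ and of the progression.

Next, choose definably $L_\pm(t,h)\in\mathcal L_t$ whose distance from $\mathcal L_{t\pm h}$ is at least half the supremum of such distances. Then

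$$\varrho(t,t+h)\le2\sum_\pm d_H(L_\pm(t,h),L_\pm(t+h,h)).$$

So the sums of $\varrho$ along all arithmetic progressions are bounded by one constant $M_0$. Every finite increasing sequence of rationals refines to a progression, so the same bound holds for these sequences.

The limit $j(t)=\lim_{s\downarrow t}\varrho(t,s)$ exists for $t<1$ and is definable. Its sum over any finite set of rationals is at most $M_0$. If $j$ were positive at infinitely many points, (o1) and (o3) would give an interval on which it is bounded below by a positive constant. This is impossible. The same argument applies to left limits.

Therefore $\varrho(t,s)\to0$ as $s\to t$, except at finitely many points $t$, say $k$ of them. Approximating a finite increasing sequence by rationals proves the lemma with $M=M_0+2k\operatorname{diam}K$. □

We now state the convergence theorem. The mappings need not have a common fixed point.

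**Theorem 3.3.** *Let $C\subset\mathbb R^d$ be closed and convex. Let $T_t:C\to C$, $t\in(0,1]$, be a definable family of $\sigma$-sectorial mappings, with $\sigma$ independent of $t$. Let $\{t_n\}\subset(0,1]$ be monotone, let $\{\lambda_n\}\subset[0,1]$ be arbitrary, and let $x_1\in C$ and*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_{t_n}x_n.$$

*If $\{x_n\}$ and $\{T_{t_n}x_n\}$ are bounded, then $\{x_n\}$ converges.*

*Proof.* Let $K$ be the intersection of $C$ with a closed ball containing both sequences, and put $R=\operatorname{diam}K$. Replacing $T_t$ by $P_KT_t$ does not change the iterates. By Lemma 3.1, after increasing $\sigma$, we may thus assume that $T_t:K\to K$.

Let $z(t)$ be the point of least norm in the nonempty compact convex set $F(T_t)$. Define

$$\Phi_t(y)=\max_{x\in K}\big(\|T_tx-y\|^2-\|x-y\|^2\big),\qquad y\in K.$$

This is a discrete counterpart of the Brézis–Haraux function used in [11]. Both $z$ and $\Phi$ are definable. The expression being maximized is affine in $y$, so $\Phi_t$ is convex and continuous. Taking $x=z(t)$ in the maximum, and applying (2.4) with $z=z(t)$, we obtain

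$$0\le\Phi_t(y)\le\sigma D_{T_t}(y,z(t)). \tag{3.1}$$

In particular, $\Phi_t(z(t))=0$.

Write $T_n,z_n,\Phi_n$ for the objects at $t=t_n$, and put

$$\Delta_n(y)=\|T_nx_n-y\|^2-\|x_n-y\|^2.$$

This function is affine. By (2.5) and (3.1),

$$\Delta_n\le\Phi_n,\qquad
\Delta_n(z_n)\le-\frac1\sigma\max\{\Phi_n(x_n),\|x_n-T_nx_n\|^2\}. \tag{3.2}$$

Convexity of the squared norm gives

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\lambda_n\Delta_n(y). \tag{3.3}$$

Hence, for every definable curve $y(t)$ in $K$, the points $y_n=y(t_n)$ satisfy

$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+\lambda_n\Delta_n(y_n)+2R\|y_{n+1}-y_n\|. \tag{3.4}$$

The last term is summable by (2.1). We divide the rest of the proof into three steps.

*Step 1.* We claim that

$$\sum_n\lambda_n\Phi_n(x_n)<\infty,\qquad\|x_{n+1}-x_n\|\to0. \tag{3.5}$$

Sum (3.4) with $y=z$ and use (3.2). This gives the first assertion and also $\sum\lambda_n\|x_n-T_nx_n\|^2<\infty$, which implies the second.

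*Step 2.* Let $m:(0,1]\to[0,\infty)$ be definable, put $m_n=m(t_n)$, and suppose that $\sum\lambda_nm_n=\infty$. We claim that

$$\operatorname{dist}\big(x_n,\{y\in K:\Phi_n(y)\le m_n\}\big)\to0. \tag{3.6}$$

For $c>0$, consider the compact convex sets $L_t(c)=\{y\in K:\Phi_t(y)\le cm(t)\}$, which contain $z(t)$. Write $L_n(c)=L_{t_n}(c)$. By Step 1, $x_n\in L_n(c)$ infinitely often. We must control the excursions between these visits.

For each $w\in K$, the sequence $\operatorname{dist}(w,L_n(c))$ converges by (2.1). Therefore

$$L(c)=\{w\in K:\operatorname{dist}(w,L_n(c))\to0\}$$

is nonempty and compact, and contains every subsequential limit of points taken from the sets $L_n(c)$. The sets $L(c)$ decrease as $c\downarrow0$. Let $L_*$ be their intersection.

Fix $\theta\in(0,1)$. Cover $L_*$ by finitely many open balls of radius $\theta$ with centers $w^1,\dots,w^N\in L_*$, and let $O$ be their union. By compactness, there is $c\in(0,1]$ with $L(c)\subset O$. Then $L_n(c)\subset O$ for all large $n$.

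Put $c'=c\theta/\sigma$ and $y^i(t)=P_{L_t(c')}w^i$. These curves are definable, and $y^i(t_n)\to w^i$ because $w^i\in L(c')$. Set

$$Q_n=\operatorname{conv}\{(1-\theta)y^i(t_n)+\theta z_n:1\le i\le N\}\subset L_n(1).$$

By (2.1), the numbers $\delta_n=d_H(Q_n,Q_{n+1})$ are summable. Since $\Delta_n$ is affine, (3.2) yields

$$\Delta_n(y)\le\frac\theta\sigma\big(cm_n-\Phi_n(x_n)\big),\quad\forall y\in Q_n. \tag{3.7}$$

Let $d_n=\operatorname{dist}(x_n,Q_n)$. If $x_n\notin L_n(c)$, then (3.3) and (3.7), with $y=P_{Q_n}x_n$, give

$$d_{n+1}\le d_n+\delta_n.$$

If $x_n\in L_n(c)$ and $n$ is large, then $\|x_n-w^i\|<\theta$ for some $i$. Using (3.5) and $y^i(t_{n+1})\to w^i$, we get

$$d_{n+1}\le(2+R)\theta.$$

The second case occurs infinitely often. Consequently, $\limsup d_n\le(2+R)\theta$. Since $Q_n\subset L_n(1)$ and $\theta$ is arbitrary, (3.6) follows.

*Step 3.* We claim that $x_n\to w$, where $w$ is any cluster point of $\{x_n\}$.

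Fix $\delta>0$. Choose definably a minimizer $y(t)$ of $\Phi_t$ over $\{y\in K:\|y-w\|\le\delta\}$, and let $m(t)=\Phi_t(y(t))$.

Suppose that $\sum\lambda_nm_n=\infty$. Then $m_n>0$ infinitely often, and hence for all large $n$, by (o1) and monotonicity of $\{t_n\}$. For these $n$, every point of $\{\Phi_n\le m_n/2\}$ is at distance greater than $\delta$ from $w$. Step 2, applied to $m/2$, contradicts the fact that $w$ is a cluster point.

Thus $\sum\lambda_n\Phi_n(y_n)<\infty$. By (3.2) and (3.4), $\|x_n-y_n\|$ converges. Its limit is at most $\delta$, as we see along a subsequence on which $x_n\to w$. Therefore $\limsup\|x_n-w\|\le2\delta$. Letting $\delta\downarrow0$ completes the proof. □

**Theorem 3.4.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $T,V:C\to C$ be nonexpansive. Assume that*

(C1) *$T$ and $V$ are definable;*

(C2) *$T$ and $(I+V)/2$ are sectorial;*

(C3) *$\{\epsilon_n\}\subset(0,1]$ is nonincreasing.*

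*Let $\epsilon_n\to0$, $\lambda_n\in[0,1]$, and $\sum\lambda_n\epsilon_n=\infty$. For either method in (1.2), every bounded sequence generated by (1.3) converges to a point of $\Omega$. If $\Omega$ is nonempty and bounded, then every generated sequence is bounded.*

*Proof.* Put $W=(I+V)/2$. For $\epsilon<1/2$, the two mappings in (1.2) equal

$$2\epsilon W+(1-2\epsilon)\Big(I-\frac{1-\epsilon}{1-2\epsilon}(I-T)\Big)
\quad\text{and}\quad\big(2\epsilon W+(1-2\epsilon)I\big)T.$$

By Lemma 3.1, they are sectorial with one constant for all small $\epsilon$. Theorem 3.3, applied to a tail of a bounded sequence, gives $x_n\to\bar x$. Since $x_{n+1}-x_n=\lambda_n(T\bar x-\bar x+o(1))$ and $\sum\lambda_n=\infty$, we have $\bar x\in F(T)$.

Write $G=I-V$ and $T_\epsilon=T+\epsilon U$. In both cases, $U$ is continuous and equals $-G$ on $F(T)$. For $y\in F(T)$,

$$\|T_\epsilon x-y\|^2\le\|x-y\|^2+2\epsilon\langle Ux,Tx-y\rangle+\epsilon^2\|Ux\|^2. \tag{3.8}$$

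It follows that

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda_n\epsilon_n\big(\langle G\bar x,y-\bar x\rangle+o(1)\big). \tag{3.9}$$

As $\sum\lambda_n\epsilon_n=\infty$, the inner product cannot be negative. Thus $\bar x\in\Omega$.

Now let $\Omega$ be nonempty and bounded. Take $y\in\Omega$ and a closed ball $K$, with center $y$ and radius $R$, containing $\Omega$ in its interior. We claim that $F(T_\epsilon)$ meets $K$ for all small $\epsilon$.

The mapping $P_KT_\epsilon$ has a fixed point $z_\epsilon\in C\cap K$. If the claim fails, then

$$\|z_\epsilon-y\|=R<\|T_\epsilon z_\epsilon-y\|$$

along a sequence $\epsilon\to0$. A cluster point $z$ satisfies $\|z-y\|=R$ and $z=P_KTz=Tz$. By (3.8), $\langle Gz,z-y\rangle\le0$, whereas $\langle Gy,z-y\rangle\ge0$. Nonexpansivity of $V$ gives

$$\tfrac12\|Gz-Gy\|^2\le\langle Gz-Gy,z-y\rangle\le0.$$

Hence $Gz=Gy$ and $\langle Gy,z-y\rangle=0$. These equalities imply $z\in\Omega$, a contradiction.

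The curve $z(\epsilon)=P_{F(T_\epsilon)}y$ is therefore bounded and definable for small $\epsilon$. For large $n$,

$$\|x_{n+1}-z(\epsilon_{n+1})\|\le\|x_n-z(\epsilon_n)\|+\|z(\epsilon_{n+1})-z(\epsilon_n)\|,$$

so (2.1) proves boundedness. □

When every step is a single proximal step, we obtain a length bound that is independent of the step sizes and of the speed of the parameter.

**Theorem 3.5.** *Let $\{g_t\}_{t\in(0,1]}$ be a definable family of proper lower semicontinuous convex functions on $\mathbb R^d$, and let $K$ be a closed ball. There is $\ell<\infty$, depending only on the family and on $K$, with the following property. If $x_0,\dots,x_N\in K$ and*

$$x_{n+1}=\operatorname{prox}_{\lambda_ng_{t_n}}x_n,\qquad 0\le n<N,$$

*where $\lambda_n>0$ and $\{t_n\}$ is monotone, then $\sum_{n<N}\|x_{n+1}-x_n\|\le\ell$.*

*Proof.* We add the variation of the sublevel sets as an extra coordinate. This permits the mean width argument of Manselli and Pucci [17], in the relaxed form developed in [18, 23].

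Use the notation of Lemma 3.2, and put

$$L_n=\{y\in K:g_{t_n}(y)\le g_{t_n}(x_{n+1})\}\in\mathcal L_{t_n}.$$

The subgradient inequality gives $x_{n+1}=P_{L_n}x_n$. Choose positive numbers $\delta_1,\dots,\delta_N$ with sum at most $M+1$, such that $\delta_n>\varrho(t_{n-1},t_n)$ for $n<N$. Put $E_0=0$ and $E_n=\delta_1+\dots+\delta_n$.

*Step 1.* We claim that, for $i<k$, there is a point $y$ such that

$$\|y-x_k\|\le2(E_k-E_i),\qquad
\|x_j-y\|\le\|x_i-y\|+2(E_j-E_i)\quad(i\le j\le k). \tag{3.10}$$

Set $J_i=L_i$. For $i<n<k$, choose $J_n'\in\mathcal L_{t_n}$ with $d_H(J_n',J_{n-1})\le\delta_n$. The sets $J_n'$ and $L_n$ are sublevel sets of one function, so one contains the other. Let $J_n$ be the smaller one.

If $J_n=L_n$, then $x_{n+1}\in J_n$. Otherwise $J_n=J_n'\subset L_n$, and

$$\operatorname{dist}(x_{n+1},J_n)\le\operatorname{dist}(x_n,J_n)\le\operatorname{dist}(x_n,J_{n-1})+\delta_n.$$

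By induction, $\operatorname{dist}(x_k,J_{k-1})\le E_k-E_i$.

Put $y_k=y_{k-1}=P_{J_{k-1}}x_k$, and go backwards by $y_{n-1}=P_{J_{n-1}}y_n$. Then $\|y_n-y_{n-1}\|\le\delta_n$. For $i\le n<k$ we have $y_n\in L_n$, and so

$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+\delta_{n+1}.$$

Summing these estimates proves (3.10) with $y=y_i$.

*Step 2.* Put $\Lambda=8(d+2)$, $\kappa=(4/\Lambda)^{1/2}$, and $X_n=(x_n,\Lambda E_n)\in\mathbb R^{d+1}$. For $i<j\le k$, let $U=X_j-X_i$ and $W=X_k-X_i$. We claim that

$$\langle U,W\rangle\ge-\kappa^2\|U\|\|W\|,\qquad\|U\|\le4\|W\|. \tag{3.11}$$

Write $U=(u,\Lambda\alpha)$ and $W=(w,\Lambda\beta)$, so that $0<\alpha\le\beta$. With $w'=y-x_i$, Step 1 gives $\|w'-w\|\le2\beta$ and $\|w'-u\|\le\|w'\|+2\alpha$. The latter implies $\langle u,w'\rangle\ge-2\alpha\|w'\|$. Thus

$$\langle U,W\rangle\ge-2\alpha\|w\|-2\beta\|u\|+(\Lambda^2-4)\alpha\beta\ge-\frac4\Lambda\|U\|\|W\|.$$

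Also $\|u\|\le2\|w'\|+2\alpha\le2\|w\|+6\beta$, whence $\|U\|\le2\|w\|+(6+\Lambda)\beta\le4\|W\|$.

*Step 3.* We estimate the length.

Fix $i<N$ and consider the unit vectors in the directions $X_k-X_i$, $k>i$. By Carathéodory's theorem and (3.11), each point of their convex hull has squared norm at least $1/(d+2)-\kappa^2=\kappa^2$. Normalizing the point of least norm gives a unit vector $e_i$ with

$$\langle e_i,X_k-X_i\rangle\ge\kappa\|X_k-X_i\|,\quad\forall k>i.$$

For a unit vector $e$, put $h_i(e)=\min_{k\ge i}\langle e,X_k\rangle$. Always $h_{i+1}(e)\ge h_i(e)$. If $\|e-e_i\|\le\kappa/2$, then (3.11) gives

$$h_{i+1}(e)-h_i(e)\ge\frac\kappa8\|X_{i+1}-X_i\|.$$

Let $\mu_d>0$ be the normalized measure of this spherical cap. Integrating over the sphere and summing over $i$, we obtain

$$\frac{\kappa\mu_d}8\sum_{i<N}\|X_{i+1}-X_i\|\le\operatorname{diam}\{X_0,\dots,X_N\}\le\operatorname{diam}K+\Lambda(M+1).$$

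This completes the proof. □

The next corollary treats (1.4). Its convergence assertion needs no common solution and allows $A-\gamma f$ to be merely monotone.

**Corollary 3.6.** *Consider (1.4) in $\mathbb R^d$ with definable data, and suppose that the resolvents (1.5) are defined everywhere. Assume that*

(i) *$\Theta_1,\Theta_2$ satisfy (2.3), and $\Psi_i:H\to H$ is a $\xi_i$-inverse-strongly monotone gradient;*

(ii) *$S:C\to C$ is sectorial, and $B:C\to H$ is $\omega$-Lipschitz and relaxed $(u,v)$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2$, with $v>u\omega^2>0$;*

(iii) *$A$ is symmetric with $A\ge\bar\gamma I>0$, $f:H\to H$ is $\eta$-Lipschitz, and $\gamma>0$; either $\gamma\eta<\bar\gamma$, or $\gamma\eta=\bar\gamma$ and $f$ is a gradient;*

(iv) *$\gamma_n\in[a,b]\subset(0,1)$, and $(r_n,s_n,\alpha_n,\epsilon_n,\beta_n)=\pi(t_n)$, where $\{t_n\}$ is monotone and $\pi$ is a definable curve in the region*

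$$0<r\le\bar r<2\xi_1,\qquad0<s\le\bar s<2\xi_2,\qquad
0\le\alpha\le\bar\alpha<\frac{2(v-u\omega^2)}{\omega^2},$$

$$\epsilon,\beta\ge0,\qquad\beta+\epsilon\|A\|\le1.$$

*Then $\{x_n\}$ converges whenever it is bounded.*

*Suppose also that $\alpha_n=0$, $\inf r_n>0$, $\inf s_n>0$, $\sup\beta_n<1$, $\epsilon_n\to0$, $\sum\epsilon_n=\infty$, and*

$$\mathcal F=F(S)\cap\mathrm{GMEP}(\Theta_1,\varphi,\Psi_1)\cap\mathrm{GMEP}(\Theta_2,\varphi,\Psi_2)\ne\emptyset.$$

*Then the limit $\bar x$ belongs to $\mathcal F$, and $\langle(A-\gamma f)\bar x,y-\bar x\rangle\ge0$ for all $y\in\mathcal F$.*

*Proof.* We may take $\bar\alpha>0$. The squared Lipschitz constant of $I-\bar\alpha B$ is at most $1-2\bar\alpha(v-u\omega^2)+\bar\alpha^2\omega^2<1$. Each $I-\alpha B$ is a convex combination of this contraction and $I$. By Lemma 3.1, the mappings $Z_t$ defined by the first three lines of (1.4) are uniformly sectorial.

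Put $V=\gamma f/\bar\gamma$ and $\nu=1-\beta-\epsilon\bar\gamma\ge0$. Write $(1-\beta)I-\epsilon A=\nu N_t$, where $N_t$ is symmetric and $0\le N_t\le I$. Then $N_t$ is proximal. Define

$$T_t=\epsilon\bar\gamma\,[aI+(1-a)V]+\beta I+\nu\,[aI+(1-a)N_tZ_t].$$

The first bracket is either a contraction or a relaxation of the proximal mapping $(I+V)/2$ with factor $2(1-a)<2$. Thus $\{T_t\}$ is uniformly sectorial, and it is definable by (o1).

Scheme (1.4) is the iteration of Theorem 3.3 with $\lambda_n=(1-\gamma_n)/(1-a)$. These numbers are bounded away from zero, so boundedness of $\{x_n\}$ implies that of $\{T_{t_n}x_n\}$. Convergence follows.

Under the additional assumptions, $z_n-x_n\to0$. By (2.1), $r_n$ and $s_n$ converge to positive limits, and the resolvents are continuous in these parameters [1, Lemma 3.1]. Hence $\bar x$ is fixed by a composition of three averaged mappings whose common fixed point set is $\mathcal F$. Applying (2.5) to each factor, with $z\in\mathcal F$, shows that $\bar x\in\mathcal F$.

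Finally, $y_n=\beta_nx_n+(1-\beta_n)z_n+\epsilon_n(\gamma f(x_n)-Az_n)$, and $\|z_n-y\|\le\|x_n-y\|$ for $y\in\mathcal F$. So (3.9) holds with $G=A-\gamma f$ and with $1-\gamma_n$ in place of $\lambda_n$. This gives the variational inequality. □

In a structure containing the exponential, taking $t_n=1/n$ in (iv) allows parameters built from powers and logarithms of $n$, with no relation between their exponents.

**Corollary 3.7.**

(a) *Let $\{g_t\}$ be as in Theorem 3.5, and let $t:[0,\infty)\to(0,1]$ be monotone. Every bounded, locally absolutely continuous solution of*

$$x'(\tau)\in-\partial g_{t(\tau)}(x(\tau))\quad\text{for almost every }\tau\ge0$$

*has finite length, and therefore converges.*

(b) *Let $T$ and $V$ be proximal mappings of definable convex functions on $\mathbb R^d$, and let $\{\epsilon_n\}\subset(0,1]$ be monotone. Every bounded sequence satisfying $x_{n+1}=\epsilon_nVx_n+(1-\epsilon_n)Tx_n$ has finite length.*

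*Proof.* (a) Fix $b>0$. For the grid points $\tau_n=(n+\theta)h$ in $[0,b]$, put

$$e_n=x(\tau_{n+1})-x(\tau_n)-hx'(\tau_{n+1}).$$

The mean of $\sum\|e_n\|$ over $\theta\in(0,1)$ is at most

$$\sup_{0\le r\le h}\int_h^b\|x'(\tau-r)-x'(\tau)\|\,d\tau,$$

which tends to zero with $h$. We can therefore choose grids, with mesh tending to zero, on which the inclusion holds and $\sum\|e_n\|\to0$. On these grids,

$$x(\tau_{n+1})=\operatorname{prox}_{hg_{t(\tau_{n+1})}}(x(\tau_n)+e_n).$$

By nonexpansivity, the exact proximal sequences starting at $x(\tau_0)$ approximate $x$ uniformly on the grids. Apply Theorem 3.5 in a ball containing the unit neighborhood of the trajectory. Lower semicontinuity of length bounds the length of $x|_{[0,b]}$ by $\ell$, independently of $b$.

(b) By Lemma 2.2, $T=\nabla p$ and $V=\nabla q$ for definable convex functions $p,q$. By the same lemma, $\epsilon V+(1-\epsilon)T$ is the proximal mapping of the convex function $(\epsilon q+(1-\epsilon)p)^*-\frac12\|\cdot\|^2$. This family is definable, so Theorem 3.5 applies. □

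We finish by showing that none of (C1)–(C3) can be deleted from Theorem 3.4. Each example applies to either method in (1.2). In each, $\Omega$ is nonempty and compact, and all the other hypotheses hold.

**Example 3.8 (without definability).** Fix any parameters allowed in Theorem 3.4, such as $\lambda_n=1$ and $\epsilon_n=1/n$. On $\mathbb R^2$, let $Vx=x+(0,1)$, and consider the nested polygons

$$C_k=\{(u,w):|u|\le1,\ -1\le w\le4^{-k}(2+(-1)^ku)\}.$$

For positive numbers $c_j\le2^{-j}$, put

$$T^{(k)}=I-\sum_{j\le k}c_j(I-P_{C_j}),\qquad T=I-\sum_{j\ge1}c_j(I-P_{C_j}).$$

All these mappings are proximal by Lemma 2.2. Each $T^{(k)}$ is semialgebraic, with fixed point set $C_k$. Problem (1.1) for $T^{(k)}$ maximizes $w$ over $C_k$, and its unique solution has $u=(-1)^k$. By Theorem 3.4, the iterates for $T^{(k)}$ starting at the origin satisfy $(-1)^ku_{N_k}>3/4$ for some $N_k>N_{k-1}$.

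Each iterate depends continuously on $(c_j)\in\ell^1$, since $\|x-P_{C_j}x\|\le\|x\|$. Choose the coefficients successively, so small that those with $j>k$ change $u_{N_k}$ by less than $1/4$. The iterates for $T$ then satisfy $(-1)^ku_{N_k}>1/2$ for every $k$. They diverge, although $\Omega=[-1,1]\times\{0\}$.

**Example 3.9 (without the sector condition).** Let $\lambda_n=1$ and $\epsilon_n=n^{-a}$, where $a\in(0,1)$ is arbitrary. For a sufficiently large integer $k\ge2$, the integers $p=\lfloor k/a\rfloor$ and $q=2p-k-1$ satisfy

$$ap/k\le1<aq/k,\qquad p<q<2p. \tag{3.12}$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. On the cylinder

$$C=\{(\zeta,w):|\zeta|^2\le k/(p^2+q^2),\ 0\le w\le1\},$$

define

$$\alpha(w)=w^q+iw^p,\qquad N(\zeta,w)=(\alpha(w)\zeta,w^k).$$

Put $c=1/(2k+4)$, $T=I-cN$, and $V(\zeta,w)=(\zeta,1)$. Both mappings are polynomial, and $V$ is a metric projection. Since $|\alpha(w)|^2\le2w^q$, we have $|1-c\alpha(w)|\le1$, so $T(C)\subset C$. Moreover, $\Omega=F(T)=C\cap\{w=0\}$.

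We check that $T$ is firmly nonexpansive. For a tangent vector $\xi=(h,s)$, put $P=w^q|h|^2$ and $Q=kw^{k-1}s^2$. On $C$,

$$|\alpha'(w)\zeta|^2\le kw^{2p-2}=w^q\cdot kw^{k-1}.$$

The derivative $J$ of $N$ therefore satisfies

$$\langle J\xi,\xi\rangle\ge P+Q-\sqrt{PQ}\ge\tfrac12(P+Q),\qquad
\|J\xi\|^2\le4P+(k+2)Q\le(k+2)(P+Q).$$

Hence $\|I-2cJ\|\le1$, and $2T-I$ is nonexpansive on the convex set $C$.

The iteration reads

$$w_{n+1}=F_n(w_n):=\epsilon_n+(1-\epsilon_n)(w_n-cw_n^k),\qquad
\zeta_{n+1}=(1-c\theta_n\alpha(w_n))\zeta_n,$$

where $\theta_n$ is $1-\epsilon_n$ or $1$, according to the method. Each $F_n$ is nondecreasing on $[0,1]$. For $b_n=(\mu\epsilon_n/c)^{1/k}$,

$$F_n(b_n)-b_{n+1}=(1-\mu+o(1))\epsilon_n.$$

Take $\mu=2$. For large $n$, the inequality $w_n\le b_n$ persists once it holds. It must eventually hold, since otherwise $w_{n+1}-w_n\le-\epsilon_n/2$ for all large $n$. Similarly, for $\mu=1/2$, the inequality $w_n\ge b_n$ persists, while its failure gives $w_{n+1}-w_n\ge\epsilon_n/4$. Thus $w_n\asymp n^{-a/k}$.

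By (3.12), $\sum w_n^q<\infty$ and $\sum w_n^p=\infty$. The factors multiplying $\zeta_n$ are nonzero, have modulus $1+O(w_n^q)$, and have argument $-(c+o(1))w_n^p$. If $\zeta_1\ne0$, the cluster set of $\{x_n\}$ is therefore an entire circle of positive radius.

**Example 3.10 (without monotone parameters).** Let $C=[1,2]\times[0,1]^2$, $\lambda_n=1$, and $V(u,v,w)=(u,1,1)$. Let $T$ be the proximal mapping of the convex semialgebraic function

$$g(u,v,w)=\frac{v^2}u+\frac{w^{10}}{3-u}\quad\text{on }C,\qquad g=+\infty\quad\text{outside }C.$$

Then $\Omega=F(T)=[1,2]\times\{(0,0)\}$. The point $(u,v,w)=T(u_0,v_0,w_0)$ satisfies

$$v_0-v=\frac{2v}u,\qquad w_0-w=\frac{10w^9}{3-u},\qquad
u=P_{[1,2]}\Big(u_0+\frac{v^2}{u^2}-\frac{w^{10}}{(3-u)^2}\Big). \tag{3.13}$$

First keep a small $\epsilon>0$ constant. By Theorem 3.3, the iterates converge to a fixed point $(u_0,v_0,w_0)$ of $T_\epsilon$. There $u_0=u$, $v_0-v=\epsilon(1-v)$, and $w_0-w=\epsilon(1-w)$. Hence $v^2=O(\epsilon^2)$ and $w^{10}\asymp\epsilon^{10/9}$. For small $\epsilon$, (3.13) forces $u=1$.

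Next apply $T_\epsilon$ once to $(u_0,0,0)$, obtaining $(u_0,\epsilon,\epsilon)$, and then iterate $T$. The resulting points $(u_j,v_j,w_j)$ converge to some $(u_\infty,0,0)$. By (3.13),

$$\frac{v_1^2}{u_1^2}\ge\frac{\epsilon^2}{16},\qquad
\sum_{j\ge1}\frac{w_j^{10}}{(3-u_j)^2}\le\frac1{10}\sum_{j\ge1}w_j(w_{j-1}-w_j)\le\frac{\epsilon^2}{20}.$$

So either some $u_j$ equals $2$, or $u_\infty\ge u_0+\epsilon^2/80$. Starting anywhere, an initial run of $T$ followed by finitely many such operations therefore reaches $u=2$. By continuity, we may truncate the infinite runs and replace zero parameters by small positive ones, and still reach $u>7/4$.

Thus, from any point and for any small $\epsilon$, a finite list of parameters in $(0,\epsilon]$ leads to $u>7/4$. A sufficiently long constant list, with sum at least $1$, leads to $u<5/4$. Alternate these two kinds of lists while letting $\epsilon\to0$. Then $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$, but $\{x_n\}$ diverges.

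## References

[1] W. Chantarangsi, C. Jaiboon, and P. Kumam, "A viscosity hybrid steepest descent method for generalized mixed equilibrium problems and variational inequalities for relaxed cocoercive mapping in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2010, Article ID 390972, 2010.

[2] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

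[5] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[6] A. Moudafi, "Krasnoselski–Mann iteration for hierarchical fixed-point problems," *Inverse Problems*, vol. 23, pp. 1635–1640, 2007.

[7] N. Ogura and I. Yamada, "Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping," *Numerical Functional Analysis and Optimization*, vol. 24, pp. 129–135, 2003.

[8] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[9] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[10] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

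[11] H. Attouch, A. Cabot, and M.-O. Czarnecki, "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations," *Transactions of the American Mathematical Society*, vol. 370, pp. 755–790, 2018.

[12] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *Journal of Differential Equations*, vol. 128, pp. 519–540, 1996.

[13] P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, and M. Staudigl, "Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities," arXiv:2602.13510, 2026.

[14] J.-B. Baillon and R. Cominetti, "A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming," *Journal of Functional Analysis*, vol. 187, pp. 263–273, 2001.

[15] R. Cominetti and M. Courdurier, "Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 745–765, 2002.

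[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, pp. 769–783, 1998.

[17] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[18] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

[19] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," *Annales de l'Institut Fourier*, vol. 67, pp. 2201–2223, 2017.

[20] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[21] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

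[22] H. Brézis and F. E. Browder, "Nonlinear integral equations and systems of Hammerstein type," *Advances in Mathematics*, vol. 18, pp. 115–147, 1975.

[23] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *Journal of Optimization Theory and Applications*, vol. 182, pp. 81–109, 2019.
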